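# SHARP ORDERS AND SPURIOUS LIMITS OF A FINITE ELEMENT METHOD FOR RIESZ-FRACTIONAL OPTIMAL CONTROL WITH ROUGH DIFFUSIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhou, Wang and Zheng discretize a box-constrained control problem for a one-dimensional Riesz-fractional diffusion equation after dividing the equation by the diffusivity $K$. They obtain $L^2$ errors of almost first order on uniform meshes when $K'$ is Lipschitz. We determine how far this hypothesis can be relaxed. If $K$ has Hölder exponent $\sigma\in(1/2,1]$, the worst-case order is exactly $2\sigma-1$. For $\sigma=1/2$ we construct coefficients for which the discrete controls on dyadic meshes converge to the solution of a different problem. If $\log K$ is a fractional Brownian motion of index $H\in(1/4,1/2)$ and the optimal control is not constant, the control error has exact order $2H-1/2$ in probability. For $H=1/4$ the discrete controls converge in law to the optimal control of an equation containing a new, independent Brownian motion.

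**Key words** Riesz-fractional diffusion equation; rough coefficient; optimal control; finite element method; lower bound; fractional Brownian motion

**2010 MR Subject Classification** 35R11; 49M25; 65N30; 60G22

## 1 Introduction

We consider the problem

$$\min_{u\in U_{\rm ad}}\ \frac12\int_\Omega (y-y_d)^2\,dx+\frac\gamma2\int_\Omega u^2\,dx,\qquad U_{\rm ad}=\{u\in L^2(\Omega):a\le u\le b\},\tag{1.1}$$

where $\Omega=(0,1)$, $\gamma>0$, and the state solves

$$-D[KI^{2-\alpha}D]y=f+u\ \text{ in }\Omega,\qquad y(0)=y(1)=0.\tag{1.2}$$

Here $1<\alpha<2$, $D=d/dx$, $K=e^W$, and

$$I^{2-\alpha}g(x)=\frac1{\Gamma(2-\alpha)}\int_0^1|x-t|^{1-\alpha}g(t)\,dt.$$

Equation (1.2) describes anomalous transport in heterogeneous media, whose coefficients are seldom smooth. For instance, the scaling law proposed by Neuman [11] for log hydraulic conductivity has Hurst index $1/4$.

The Galerkin form of (1.2) is coercive for constant $K$ [6], but not for general $K$ [15]. Hao et al. [8] divided the equation by $K$ and treated the resulting lower-order term for small $K'/K$. Zhou, Wang and Zheng [18] replaced smallness by a Gårding inequality. For $K\in W^2_\infty$ they proved $L^2$ errors $O(h^{1-\epsilon})$ for the state, adjoint state and control. We know of no result for this scheme when $K$ is not Lipschitz. That case raises three difficulties:

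(a) The coefficient $K'/K$ is only a distribution, so the stability arguments of [8, 18] are unavailable.

(b) Division by $K$ destroys the conservation form. Each node creates a flux error that is quadratic in the oscillation of $W$, and these errors may accumulate.

(c) The flux of a finite element function is not piecewise constant, and it couples all cells.

We show that the scheme approximates a modified equation with an explicit, mesh-dependent drift. This has the following consequences for every $\alpha\in(1,2)$, with uniform meshes and exact integration.

- For $K\in C^{0,\sigma}$ with $1/2<\sigma\le1$, the three errors are $O(h^{2\sigma-1})$ (Theorem 4.5). Thus a Lipschitz coefficient already gives first order, with no loss of $\epsilon$.
- Let $1/2\le\sigma<1$. Near any Lipschitz coefficient with a non-constant optimal control, there is $K\in C^{0,\sigma}$ with $\|u-u_h\|\ge ch^{2\sigma-1}$ on all fine dyadic meshes. For $\sigma=1/2$ we identify the wrong limit (Theorem 5.1).
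- Let $W$ be a fractional Brownian motion and let the optimal control be non-constant. The exact order is $2H-1/2$ for $1/4<H<1/2$, and convergence fails at $H=1/4$ (Theorem 5.4). The range $H<1/4$ is not treated.

Related phenomena in stochastic analysis guided these statements. The orders $2\sigma-1$ and $2H-1/2$ occur for Euler-type schemes for initial value problems [4, 10]. An independent Brownian motion arises from midpoint sums at index $1/4$ [3, 13], and spatial discretization can create extra terms in stochastic PDEs [7]. Those results do not cover the nonlocal boundary value problem studied here.

Section 2 collects constant-coefficient estimates. Section 3 studies the effect of a drift on the optimal control. Section 4 derives the modified equation and the upper bounds, and Section 5 contains the lower bounds.

## 2 Preliminaries

Put $\nu=2-\alpha$ and $I=I^{2-\alpha}$. We evaluate $Ig$ on all of $\mathbb R$. Its Fourier multiplier is $c_\nu|\xi|^{-\nu}$, where $c_\nu=2\cos(\pi\nu/2)$. We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and the associated operator norm, and $|\cdot|_1$ for the $\ell^1$ norm. Constants do not depend on $h$.

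Let $h=1/N$, $x_j=jh$ and $T_k=(x_{k-1},x_k)$ for $j,k\in\mathbb Z$. Let $\phi_j$ be the hat function at $x_j$, and let $V_h={\rm span}\{\phi_1,\dots,\phi_{N-1}\}$. The mean of a function $v$ over $T_k$ is denoted by $v_k$. A *step function* is a function on $\Omega$ that is constant on each cell. For such a function set

$$|\zeta|_h=\Big(h\sum_{j=1}^{N-1}|\zeta_{j+1}-\zeta_j|^2\Big)^{1/2}+h\|\zeta\|_\infty .$$

Let $\rho\in L^2(\Omega)$ be the multiple of $(x(1-x))^{\alpha/2-1}$ with integral one. It is classical that $I\rho$ is constant on $\Omega$; see [5].

The form $(IDy,Dv)$ is a positive multiple of the energy form of $(-\Delta)^{\alpha/2}$ on $H_0^{\alpha/2}(\Omega)$. Let $G$ be its solution operator and $G_h$ the Galerkin approximation in $V_h$.

**Lemma 2.1** ([1, Theorem 1.1]) For $\varphi\in L^2(\Omega)$, the zero extension of $G\varphi$ has norm at most $C\|\varphi\|$ in $B^{(\alpha+1)/2}_{2,\infty}(\mathbb R)$.

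Consequently the nodal interpolant, and hence $G_h\varphi$, approximates $G\varphi$ within $Ch^{1/2}\|\varphi\|$ in $H^{\alpha/2}$. Duality, the $H^1$ stability of the interpolant and an inverse inequality then give

$$\|G-G_h\|\le Ch,\qquad \|G\varphi\|_{H^1}+\|G_h\varphi\|_{H^1}\le C\|\varphi\|.\tag{2.1}$$

Define $Y=(DG)^*$ and $Y_h=(DG_h)^*$, which are uniformly bounded on $L^2(\Omega)$. Thus $Y_h\zeta\in V_h$, and $(IDY_h\zeta-\zeta,Dv_h)=0$ for all $v_h\in V_h$.

**Lemma 2.2** For $\zeta\in L^2(\Omega)$ we have $DIY\zeta=\zeta-(\zeta,\rho)$ in $\Omega$, in the sense of distributions. For step functions, $\|(Y-Y_h)\zeta\|\le C|\zeta|_h$.

**Proof** If $\zeta\in H^1$, then $Y\zeta=-G\zeta'\in H_0^1$ and $Y_h\zeta=-G_h\zeta'$. Hence $IDY\zeta-\zeta$ is constant. The constant is determined by $(IDY\zeta,\rho)=(DY\zeta,I\rho)=0$, and density gives the first claim.

For a step function, piecewise linear interpolation provides $\tilde\zeta\in H^1$ with $\|\zeta-\tilde\zeta\|+h\|\tilde\zeta'\|\le C|\zeta|_h$. Now apply (2.1). □

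**Assumption A** $W\in C^{0,\sigma}[0,1]$ for some $\sigma\in(0,1]$, and $f,y_d\in L^2(\Omega)$.

Except in Section 5.2, $W$ is extended to $\mathbb R$ by its boundary values.

## 3 Analysis of the Optimal Control Model

### 3.1 The State Equation with a Drift

For $B\in L^\infty(\Omega)$, consider the homogeneous Dirichlet problem for

$$-D[Ke^BDIy]=e^Bg.\tag{3.1}$$

For smooth $B$, this is (1.2) with the additional drift term $-B'KIDy$. As in [15, 17], we integrate once and define the solution by

$$S_Bg=Y\zeta,\qquad \zeta=e^{-W-B}\Big(c-\int_0^xe^Bg\Big),\qquad (\zeta,\rho)=0.\tag{3.2}$$

The last condition fixes $c$, and Lemma 2.2 gives (3.1). Integration by parts yields

$$S_B^*\varphi=e^B\int_0^xe^{-W-B}(DG\varphi-c^*\rho),\tag{3.3}$$

where $c^*$ makes the integral vanish at $x=1$.

The integral in (3.3) defines an operator from $L^2$ to $H^1_0$. This operator and $S_B$ depend smoothly on $(W,B)\in L^\infty\times L^\infty$, with derivatives bounded on bounded sets.

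For Lipschitz $K$, the operator $S:=S_0$ is the usual solution operator of (1.2). For continuous $K$, it is therefore the limit of the usual operators along every uniform approximation of $K$ by smooth coefficients.

### 3.2 Optimality Conditions and Sensitivity

For a bounded operator $T$ on $L^2(\Omega)$, problem (1.1) with $y=T(f+u)$ has a unique minimizer. It is characterized by

$$y_T=T(f+u_T),\qquad q_T=T^*(y_T-y_d),\qquad u_T=\max\{a,\min\{b,-q_T/\gamma\}\}.$$

We use the subscript $B$ when $T=S_B$, and no subscript when $T=S$. The adjoint state of [18] is $p=Kq$.

**Lemma 3.1** For $T,T'$ in a bounded set,

$$\|u_T-u_{T'}\|+\|y_T-y_{T'}\|+\|q_T-q_{T'}\|\le C\|T-T'\|.$$

**Proof** Put $v=u_T-u_{T'}$. Adding the two variational inequalities gives

$$\gamma\|v\|^2\le(q_{T'}-q_T,v)=\big(T'^*(T'(f+u_T)-y_d)-q_T,v\big)-\|T'v\|^2.$$

This bounds $v$, and the other two bounds follow. □

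For a bound in the opposite direction, define

$$\chi=\min\{u-a,b-u\},\qquad \tilde q_B=S_B^*(S_B(f+u)-y_d),\qquad \Phi(B)=\chi(\tilde q_B-q).$$

Let $\Phi'$ be the derivative of $\Phi:L^\infty\to L^2$ at zero. By (3.3) and Lemma 3.1, both $\Phi(B)$ and $\Phi'B$ are jointly continuous in $(W,B)$.

**Lemma 3.2** For $(W,B)$ in a bounded subset of $L^\infty\times L^\infty$,

$$\|\Phi(B)\|\le C\|u_B-u\|,\qquad \|\Phi(B)-\Phi'B\|\le C\|B\|_\infty^2.\tag{3.4}$$

If $u$ is not constant, there are an interval $J$ and a constant $C_0$, independent of $B$, such that

$$\Phi(B)=0\ \Rightarrow\ B\in H^1(J),\qquad \Phi'B=0\ \Rightarrow\ \|B\|_{H^1(J)}\le C_0\|B\|_\infty.\tag{3.5}$$

**Proof** The functions $\chi$, $q$ and $q_B$ are bounded. The projection formula therefore gives, pointwise,

$$|u_B-u|\ge\min\{\chi,|q_B-q|/\gamma\}\ge c\chi|q_B-q|.$$

Since $\|q_B-\tilde q_B\|\le C\|u_B-u\|$, the first estimate follows. The second is Taylor's formula.

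By (3.3), $\tilde q_B=e^BQ(B)$, where $Q:L^\infty\to H_0^1$ is smooth and $Q(0)=q$. If the continuous function $u$ is not constant, it takes a value in $(a,b)\setminus\{0\}$. Hence $\chi$ and $|q|$ have positive lower bounds on some interval $J$. On $J$, the equation $\Phi(B)=0$ means $e^{-B}=Q(B)/q$, and $\Phi'B=0$ means $B=-(Q'(0)B)/q$. This proves (3.5). □

**Remark 3.3** Formula (3.3) shows that $S^*$ is injective and that $q(0)=0$. So if $a<0<b$, the optimal control is constant only when $y_d=Sf$. If in addition $f=0$ and $y_d\ne0$, it is non-constant for every $K$.

## 4 Finite Element Approximation with Rough Diffusivity

For compactly supported, absolutely continuous $\varphi$, write $\int\varphi\,dW=-\int W\varphi'\,dx$. The discrete state $y_h=S_hg\in V_h$ is defined by

$$A(y_h,v_h):=(IDy_h,Dv_h)-\int v_h\,IDy_h\,dW=(g/K,v_h),\qquad v_h\in V_h.\tag{4.1}$$

For Lipschitz $K$ this is the scheme of [18], with the leading term written as in the proof of Theorem 4.1 there. Since $IDy_h$ is absolutely continuous, (4.1) is the unique extension of that scheme that is continuous under uniform convergence of $W$.

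The discrete optimality system of [18] is the system of Section 3.2 with $T=S_h$. We denote its solution by $y_h,q_h,u_h$, and put $p_h=Kq_h$.

### 4.1 The Discrete Flux

We first recover the flux from its cell means. The function $\Lambda$ below is a cardinal function for fractional splines, cf. [14].

**Lemma 4.1** There is a real, locally absolutely continuous function $\Lambda$ such that

$$\|\Lambda\|_{W_1^1(k,k+1)}\le C(1+|k|)^{-2-\nu},\qquad \sum_k\Lambda(x-k)=1,\qquad \Lambda(-1-x)=\Lambda(x).$$

The operator $R_hv=\sum_{k\in\mathbb Z}v_k\Lambda(\cdot/h-k)$ satisfies $R_hI\psi=I\psi$ for every step function $\psi$. Moreover,

$$R_1e^{i\theta x}=\frac{\sum_\xi\xi|\xi|^{-2-\nu}e^{i\xi x}}{\theta\sum_\xi|\xi|^{-2-\nu}}\qquad(\theta\notin2\pi\mathbb Z),\tag{4.2}$$

where $\xi$ runs over $\theta+2\pi\mathbb Z$.

**Proof** Rescale so that $h=1$, and define the $2\pi$-periodic functions

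$$t(\theta)=c_\nu|1-e^{i\theta}|^2\sum_\xi|\xi|^{-2-\nu},\qquad E(\theta,x)=\frac{i}{1-e^{-i\theta}}\,\frac{\sum_\xi\xi|\xi|^{-2-\nu}e^{i\xi x}}{\sum_\xi|\xi|^{-2-\nu}}.$$

The mean of $E(\theta,\cdot)$ over $T_k$ is $e^{ik\theta}$. For $z=I\psi$ and $\hat\psi=\sum\psi_ke^{-ik\theta}$, Fourier inversion gives

$$z(x)=\frac1{2\pi}\int_{-\pi}^\pi\hat\psi\,t\,E(\theta,x)\,d\theta,\qquad z_k=\frac1{2\pi}\int_{-\pi}^\pi\hat\psi\,t\,e^{ik\theta}\,d\theta.\tag{4.3}$$

For $|\theta|<2\pi$,

$$E(\theta,x)=\frac{i\theta e^{i\theta x}}{1-e^{-i\theta}}\cdot\frac{1+\theta|\theta|^\nu F_1(\theta,x)}{1+|\theta|^{2+\nu}F_0(\theta)},$$

where

$$F_0=\sum_{n\ne0}|\theta+2\pi n|^{-2-\nu},\qquad F_1=\sum_{n\ne0}{\rm sgn}(n)|\theta+2\pi n|^{-1-\nu}e^{2\pi inx}.$$

The map $\theta\mapsto F_1(\theta,\cdot)$ is smooth into $W^1_1(0,1)$. Indeed, $\partial_xF_1(0,x)$ is a multiple of $\sum_{n\ge1}n^{-\nu}\cos2\pi nx$, which is the Fourier series of an integrable function because its coefficients are convex and tend to zero. The difference $F_1(\theta,\cdot)-F_1(0,\cdot)$ and its $\theta$-derivatives have coefficients $O(|n|^{-2-\nu})$.

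So $E$, as a $W_1^1(0,1)$-valued function on the circle, is $C^1$ and is smooth away from zero. Its derivatives of order $l=2,3$ are $O(|\theta|^{1+\nu-l})$. To estimate its $k$th Fourier coefficient, integrate by parts twice, and once more on $|\theta|>1/|k|$. This gives $O(|k|^{-2-\nu})$.

Set $\Lambda(x)=\frac1{2\pi}\int_{-\pi}^\pi E(\theta,x)\,d\theta$. Since $E(\theta,x+1)=e^{i\theta}E(\theta,x)$, we have

$$E(\theta,x)=\sum_ke^{ik\theta}\Lambda(x-k).$$

This proves the decay estimate and (4.2). Inserting the series into (4.3) gives $z=R_1z$. The remaining claims follow from $E(0,x)=1$ and $E(-\theta,-1-x)=E(\theta,x)=\overline{E(-\theta,x)}$. □

The reconstruction uses cells outside $\Omega$. We control them by a Wiener–Hopf argument.

**Lemma 4.2** If $\psi$ is a step function and $z=I\psi$, then $\|z\|_{L^\infty(\mathbb R)}\le C\max_{1\le k\le N}|z_k|$.

**Proof** By Lemma 4.1 it suffices to bound $\sup_{k\in\mathbb Z}|z_k|$. Rescale so that $h=1$, and identify symbols with convolution operators on sequences.

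The symbol $m=|1-e^{i\theta}|^\nu t$ is positive and $C^2$. Splitting the Fourier series of $\log m$ gives $m=m_+m_-$, where $m_\pm$ and $m_\pm^{-1}$ have summable kernels supported on $\pm k\ge0$. Let $(d_\pm v)_k=v_k-v_{k\mp1}$. Positive powers of $d_\pm$, defined by the binomial series, have summable kernels with the same supports and with sum zero. By (4.3),

$$d_+^{\nu/2}d_-^{\nu/2}w=\psi,\qquad w:=m^{-1}z,\qquad w_k\to0\ \text{ as }|k|\to\infty.$$

Expanding $(1-\cos\theta)^{\nu/2}$ in powers of $\cos\theta$ shows that, where $\psi_k=0$, the value $w_k$ is an average of all values of $w$ with positive weights. Hence $|w|$ attains its maximum in $[1,N]$.

For fixed $N$ the claimed bound holds, because $t>0$. If it is not uniform, there are examples with $N\to\infty$, $\sup_k|z_k|=1$ and $\max_{1\le k\le N}|z_k|\to0$. In these examples $\max|w|\ge c>0$. Since $m^{-1}$ has a summable kernel, the maximum point stays within a bounded distance of $1$ or $N$. After reflection and passage to a pointwise convergent subsequence, we obtain a bounded sequence $z\ne0$ with

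$$z_k=0\quad(k\ge1),\qquad (d_+^{\nu/2}m_+^{-1}v)_k=0\quad(k\le0),\qquad v:=d_-^{\nu/2}m_-^{-1}z.$$

The supports of the kernels give $v_k=0$ for $k\ge1$. Applying $d_+^{1-\nu/2}m_+$ shows that $v$ is constant on $k\le0$. But $v$ is the convolution of a bounded sequence with a summable kernel of sum zero, so its means over long intervals tend to zero. Thus $v=0$. Applying $d_-^{1-\nu/2}m_-$ shows that $z$ is constant, hence zero. This is a contradiction. □

For a step function $\zeta$, the means of $IDY_h\zeta$ over $T_1,\dots,T_N$ are $\zeta_k-c_h(\zeta)$, for some linear functional $c_h$.

**Lemma 4.3** For small $h$, we have $|c_h(\zeta)-(\zeta,\rho)|\le C|\zeta|_h$. In particular, $|c_h(\zeta)|\le C\|\zeta\|_\infty$.

**Proof** Fix $\varphi\in C_0^\infty(\Omega)$ with integral one, and put $z=IDY_h\zeta$. Lemma 2.2 gives $(\zeta,\rho)=(\zeta,\varphi)+(Y\zeta,I\varphi')$. Testing $\zeta-z$ with the cell means of $\varphi$ gives

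$$c_h(\zeta)=(\zeta,\varphi)+(Y_h\zeta,I\varphi')+O(h\|z\|_\infty).$$

By Lemma 4.2, $\|z\|_\infty\le C(\|\zeta\|_\infty+|c_h(\zeta)|)$. Subtract the two identities, use Lemma 2.2, and absorb the term containing $h|c_h(\zeta)|$. □

### 4.2 The Modified Equation and Error Estimates

Put $\omega_{jk}=\int\phi_j\Lambda(\cdot/h-k)\,dW$. Replacing $W$ by $W-W(x_j)$ and using Lemma 4.1, we find

$$|\omega_{jk}|\le Ch^\sigma(1+|j-k|)^{-2-\nu},\qquad \sum_{k\in\mathbb Z}\omega_{jk}=W_{j+1}-W_j.\tag{4.4}$$

It follows that

$$\sum_{j=1}^{N-1}\ \sum_{k\notin[1,N]}|\omega_{jk}|\le Ch^\sigma.\tag{4.5}$$

For $z=IDy_h$, Lemma 4.1 also gives

$$-A(y_h,\phi_j)=z_{j+1}-z_j+\sum_{k\in\mathbb Z}\omega_{jk}z_k.\tag{4.6}$$

Accordingly, define

$$(\mathcal D\zeta)_j=\zeta_{j+1}-\zeta_j+\sum_{k=1}^N\omega_{jk}\zeta_k,\qquad1\le j<N.$$

The next theorem shows that one positive approximate solution of $\mathcal D\zeta=0$ determines the behaviour of the whole scheme.

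**Theorem 4.4** Let Assumption A hold. Let $U$ be a step function with $|U_k|\le M$ and $|U_{k+1}-U_k|\le Mh^\sigma$, and put $\eta=h^\sigma+|\mathcal De^{-U}|_1$. If $\eta\le\eta_0$, then (4.1) is uniquely solvable and

$$\|S_h-S_{U-W}\|\le C\eta.$$

The constants $\eta_0>0$ and $C$ depend only on $\alpha$, $\sigma$, $M$ and $\|W\|_{C^{0,\sigma}}$.

**Proof** *Stability.* Given $r\in\mathbb R^{N-1}$, set

$$F_k=c-\sum_{1\le j<k}e^{U_{j+1}}r_j,\qquad \zeta=e^{-U}F,\qquad L_hr=Y_h\zeta,$$

and choose $c$ so that $c_h(\zeta)=0$. This is possible because Lemma 4.3 gives $c_h(e^{-U})\ge e^{-M}/2$ for small $h$. The same lemma gives

$$\|F\|_\infty+\sum_j|F_{j+1}-F_j|+\|L_hr\|\le C|r|_1.$$

By construction,

$$(\mathcal D\zeta)_j=-r_j+F_j(\mathcal De^{-U})_j+\sum_{k=1}^N\omega_{jk}e^{-U_k}(F_k-F_j).$$

The kernel in (4.4) has a finite first moment, so the last term has $\ell^1$ norm at most $Ch^\sigma|r|_1$.

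Write $\mathbf Ay_h=(A(y_h,\phi_j))_j$. Lemma 4.2, (4.5) and (4.6) now imply $|\mathbf AL_hr-r|_1\le C\eta|r|_1$. For small $\eta$, the map $\mathbf AL_h$ is invertible by a Neumann series. Hence $\mathbf A$ is invertible, and

$$\|\mathbf A^{-1}r-L_hr\|\le C\eta|r|_1.\tag{4.7}$$

*Consistency.* Take $r_j=(e^{-W}g,\phi_j)$ and $B=U-W$. Then $|r|_1\le C\|g\|$ and $\sum r_j^2\le Ch\|g\|^2$, so $|\zeta|_h\le Ch^\sigma\|g\|$.

The function $\sum_{j=0}^{k-1}e^{U_{j+1}}\phi_j$ equals $e^U+O(h^\sigma)$ on $(0,x_{k-1})$, is bounded on $T_k$, and vanishes to the right of $T_k$. The term $j=0$ only changes the constant in $F$. Thus, for $x\in T_k$,

$$F_k=c'-\int_0^xe^Bg+O\Big(h^\sigma\|g\|+\int_{T_k}|g|\Big).$$

Let $\zeta^*$ be the function in (3.2). We have shown that $\|\zeta-\zeta^*-c''e^{-U}\|\le Ch^\sigma\|g\|$ for some constant $c''$. Since $(\zeta^*,\rho)=0$, and $|(\zeta,\rho)|\le Ch^\sigma\|g\|$ by Lemma 4.3, we get $|c''|\le Ch^\sigma\|g\|$.

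Lemma 2.2 then gives $\|Y_h\zeta-Y\zeta^*\|\le Ch^\sigma\|g\|$. Together with (4.7), this proves the theorem. □

Define the nodal defects

$$\begin{aligned}\beta_j&=\tfrac12(W_{j+1}-W_j)^2-\sum_{k\in\mathbb Z}\omega_{jk}(W_k-W_j)\\&=\tfrac12(W_{j+1}^2-W_j^2)-\int\phi_j\,R_hW\,dW.\end{aligned}\tag{4.8}$$

Let $B_h$ be the continuous piecewise linear function with $B_h(x_k)=\sum_{j=0}^{k-1}\beta_j$.

**Theorem 4.5** Let Assumption A hold with $1/2\le\sigma\le1$. For small $h$ the scheme is uniquely solvable, and

$$\|S_h-S_{B_h}\|\le Ch^\sigma,\qquad \|B_h\|_\infty\le Ch^{2\sigma-1}.$$

Consequently,

$$\|y-y_h\|+\|p-p_h\|+\|u-u_h\|\le Ch^{2\sigma-1}.\tag{4.9}$$

**Proof** By (4.4), $|\beta_j|\le Ch^{2\sigma}$, which bounds $B_h$. Take $U_k=W_k+B_h(x_k)$. We have

$$e^{U_j}(\mathcal De^{-U})_j=e^{-(U_{j+1}-U_j)}-1+\sum_{k=1}^N\omega_{jk}e^{-(U_k-U_j)}.\tag{4.10}$$

Since $2\sigma\ge1$,

$$\begin{aligned}e^{-(U_k-U_j)}&=1-(W_k-W_j)+O(h|k-j|),\\ e^{-(U_{j+1}-U_j)}-1&=-(W_{j+1}-W_j)-\beta_j+\tfrac12(W_{j+1}-W_j)^2+O(h^{1+\sigma}).\end{aligned}$$

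By (4.4) and (4.8), the explicit terms cancel in (4.10), apart from those with $k\notin[1,N]$. Hence $|\mathcal De^{-U}|_1\le Ch^\sigma$ by (4.5). Also $\|U-W-B_h\|_\infty\le Ch^\sigma$. Theorem 4.4 and Lemma 3.1 complete the proof. □

**Remark 4.6** For $\sigma=1$, the familiar boundary singularity makes (4.9) sharp. Take $K=f=1$, $y_d=G1$ and $a\le0\le b$, so that $u=0$. The left side of (4.9) is at least a multiple of $((G-G_h)1,1)$, which is the squared energy error of $G_h1$. Since $G1$ is a multiple of $(x(1-x))^{\alpha/2}$, scaling the $H^{\alpha/2}$ seminorm on $(0,h)$ bounds this from below by $ch$.

**Remark 4.7** The losses proved below are properties of the scheme (4.1). Replacing $Y$ by $Y_h$ in (3.2), in the spirit of the indirect method [16], approximates $S$ to order $h^\sigma$ for every $\sigma\in(0,1]$. This follows from (2.1) by mollifying $W$ at scale $h$.

## 5 Lower Bounds and Spurious Limits

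Set

$$\kappa=\frac\pi4\Big(\sum_{n=1,3,5,\dots}n^{\alpha-4}\Big)^{-1}.$$

Formula (4.2) gives

$$R_1e^{i\pi x}=\frac{4i\kappa}\pi\sum_{n=1,3,5,\dots}n^{-1-\nu}\sin n\pi x.\tag{5.1}$$

We regard $\beta_j$ as a quadratic form in $W$. By Lemma 4.1, the associated symmetric bilinear form satisfies

$$|\beta_j(V,V')|\le C[V]_j[V']_j,\qquad [V]_j:=\sup_{x\in\mathbb R}\frac{|V(x)-V(x_j)|}{1+|x-x_j|/h}.\tag{5.2}$$

### 5.1 Hölder Continuous Diffusivity

Let $W^\circ$ be Lipschitz, $\mu\in C_0^\infty(\Omega)$ and $1/2\le\sigma<1$. Define

$$W=W^\circ+\mu w,\qquad w(x)=\sum_{n\ge n_0}2^{-n\sigma}\sin\Big(2^n\pi x+\frac\pi4\Big),\qquad B_*(x)=\kappa\int_0^x\mu^2.$$

The Weierstrass function $w$ is bounded in $C^{0,\sigma}$ uniformly in $n_0\ge0$. It tends to zero uniformly as $n_0\to\infty$.

**Theorem 5.1** Let $h=2^{-L}$ with $L\to\infty$.

(i) We have $\|S_h-S_{h^{2\sigma-1}B_*}\|=o(h^{2\sigma-1})$. In particular, for $\sigma=1/2$ the discrete controls converge to the optimal control for the state equation

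$$-D[KDIy]-\kappa\mu^2KDIy=f+u.$$

(ii) Suppose that the optimal control for the coefficient $e^{W^\circ}$ is not constant. Then $\mu$ and $n_0$ can be chosen, with $\|W-W^\circ\|_{C^{0,\sigma}}$ arbitrarily small, so that

$$\liminf_{L\to\infty}h^{1-2\sigma}\|u-u_h\|>0.$$

**Proof** (i) Fix an integer $\ell\ge1$, and put

$$v(x)=\sum_{|m|\le\ell}2^{-m\sigma}\sin(2^m\pi x+\pi/4),\qquad \varepsilon_\ell=2^{-\ell\sigma}+2^{-\ell(1-\sigma)}.$$

We have $[W]_j\le Ch^\sigma$ and $[W-\mu(x_j)w]_j\le Ch$. For $L\ge n_0+\ell$, estimate the low frequencies of $w$ by their derivatives and the high frequencies by their amplitudes. This gives $[w-h^\sigma v(\cdot/h)]_j\le C\varepsilon_\ell h^\sigma$. By (5.2),

$$h^{-2\sigma}\beta_j=\mu(x_j)^2b_j+O(\varepsilon_\ell+h^{1-\sigma}),\tag{5.3}$$

where $b_j$ is the defect of $v$ on the unit mesh. The sequence $b_j$ is periodic. By (4.8), its mean equals the mean of $-v'R_1v$, which we compute mode by mode.

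- For $m>0$, the mode has zero cell means, so $R_1$ annihilates it.
- For $m<0$, its image has frequencies in $\pm2^m\pi+2\pi\mathbb Z$. Of these, only $\pm2^m\pi$ occur in $v$. By (4.2), that component is a real multiple of the mode itself, so it is orthogonal to $v'$.
- For $m=0$, only the frequencies $\pm\pi$ contribute. By (5.1), the contribution is the mean of $-\frac{4\kappa}{\sqrt2\pi}\sin(\pi x)\cdot\pi\cos(\pi x+\pi/4)$, which is $\kappa$.

Sum (5.3), let $L\to\infty$, and then let $\ell\to\infty$. We obtain $h^{1-2\sigma}B_h\to B_*$ uniformly. Since $\sigma>2\sigma-1$, Theorem 4.5 proves (i).

(ii) Take $J$ and $C_0$ from Lemma 3.2 for $W^\circ$. Choose $\mu$ supported in a subinterval of $J$ so short that $\|\mu^2\|>C_0\int\mu^2$. Then $\Phi'B_*\ne0$ by (3.5). After multiplying $\mu$ by a small constant, we also have $\Phi(B_*)\ne0$, and $\mu w$ is as small in $C^{0,\sigma}$ as required.

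By continuity, both quantities remain nonzero at $W$ when $n_0$ is large. Part (i) and Lemmas 3.1 and 3.2 give

$$\|u-u_h\|\ge c\|\Phi(h^{2\sigma-1}B_*)\|-o(h^{2\sigma-1}).$$

For $\sigma=1/2$ we conclude from $\Phi(B_*)\ne0$. For $\sigma>1/2$ we use (3.4) and $\Phi'B_*\ne0$. □

### 5.2 Log-Normal Diffusivity

Now let $W$ be a fractional Brownian motion on $\mathbb R$. Thus $W$ is centered and Gaussian, $W(0)=0$, and $\mathbb E|W(x)-W(x')|^2=c_0|x-x'|^{2H}$ with $c_0>0$. We assume

$$1/4\le H<1/2,\qquad \tau:=2H-1/2.$$

The other data are deterministic. Almost surely, Assumption A holds for every $\sigma<H$. This is below the range of Theorem 4.5, so we must use cancellation among the defects and expand to fourth order.

We write $F\prec\varepsilon$ if $\|F\|_{L^s(\mathbb P)}\le C_s\varepsilon$ for every $s<\infty$, uniformly in $h$ and in all indices. We use the Gaussian Poincaré inequality, Wick's formula, and the equivalence of all moments of Gaussian polynomials of bounded degree; see [9, 12].

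**Lemma 5.2** There is $\sigma>\tau$ for which the following holds almost surely. For every $M$ there are $h_0>0$ and $C$ such that, whenever $h\le h_0$ and $\|B_h\|_\infty\le M$, the scheme is uniquely solvable and $\|S_h-S_{B_h}\|\le Ch^\sigma$. Moreover,

$$B_h(x)-B_h(x')\prec h^\tau|x-x'|^{1/2}.\tag{5.4}$$

**Proof** *Step 1: a variance bound.* Put $g_{jk}=h^{-H}(1+|j-k|)^{2+\nu}\omega_{jk}$. By Lemma 4.1, this is the integral of $h^{-H}(W-W(x_j))$ against a measure of bounded mass on $[x_{j-1},x_{j+1}]$. Therefore

$$|\mathbb Eg_{jk}g_{j'k'}|\le C(1+|j-j'|)^{2H-2},\tag{5.5}$$

and the right side is summable in $j'$.

For a polynomial $F$ in these variables, write $\nabla F\prec\varepsilon$ if $\sum_{j,k}\|\partial F/\partial g_{jk}\|_{L^s(\mathbb P)}\le C_s\varepsilon$ for all finite $s$. Let $F_j$ be the translates of a centered polynomial $F_0$ of bounded degree, and put $\vartheta_i=\sum_k\|\partial F_0/\partial g_{ik}\|_{L^2(\mathbb P)}$. The Poincaré inequality and (5.5) give

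$${\rm Var}\sum_{j=1}^nF_j\le C\sum_i\Big(\sum_{j=1}^n\vartheta_{i-j}\Big)^2\le Cn|\vartheta|_1^2.$$

Hence

$$\nabla F_0\prec\varepsilon\quad\Longrightarrow\quad\sum_{j=1}^nF_j\prec\varepsilon\sqrt n.\tag{5.6}$$

*Step 2: a formal solution.* Let $\sum'$ denote summation over $-N<k-j\le N$. We seek formal series $U_k(t)=\sum_{m\ge1}t^mU_k^{(m)}$, with $U_0(t)=tW_0$, such that

$$e^{-(U_{j+1}(t)-U_j(t))}-1+t\sum_k{}'\,\omega_{jk}e^{-(U_k(t)-U_j(t))}=0,\qquad j\in\mathbb Z.\tag{5.7}$$

Put $X_j^{(m)}=U_{j+1}^{(m)}-U_j^{(m)}$ and $\Delta^{(m)}=U_k^{(m)}-U_j^{(m)}$. Let $P_n$ stand for any product of factors $\Delta^{(l)}$ whose indices $l$ add up to $n$.

Comparing coefficients determines the series uniquely. First, $X_j^{(1)}=\sum'_k\omega_{jk}$. For $m\ge2$, $X_j^{(m)}$ is a fixed linear combination of sums $\sum'_k\omega_{jk}P_{m-1}$ and of products of at least two factors $X_j^{(l)}$ of total degree $m$. So $(X_j^{(m)})_j$ is a stationary sequence of polynomials of degree $m$.

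These polynomials are centered. Indeed, by the symmetry of $\Lambda$, replacing $W(x)$ by $W(-x)$ replaces $\omega_{jk}$ by $-\omega_{-j,1-k}$. After multiplication by $e^{-U_j(t)}$, equation (5.7) is linear in $e^{-U_k(t)}$, and its reflected version is solved by $U_{1-k}(t)$. By uniqueness, $X_0^{(m)}$ changes sign under the reflection, whereas the law of $W$ is unchanged.

*Step 3: bounds up to degree four.* Put $r=1+|k-j|$, so that $hr\le2$, and put $\delta=\nu/4$. We claim the following bounds.

| $m$ | $X_j^{(m)}\prec$ | $\nabla X_j^{(m)}\prec$ | $\Delta^{(m)}\prec$ |
|---|---|---|---|
| 1 | $h^H$ | $h^H$ | $(hr)^H$ |
| 2 | $h^{2H}$ | $h^{2H}$ | $h^{2H}r^{1/2}$ |
| 3 | $h^{3H}$ | $h^{2H+\delta}$ | $\min\{h^{3H}r,\ h^{2H+\delta}r^{1/2}\}$ |
| 4 | $h^{2H+1/2}$ | $h^{2H+\delta}$ | $\min\{h^{2H+1/2}r,\ h^{2H+\delta}r^{1/2}\}$ |

Both $\omega_{jk}$ and $\nabla\omega_{jk}$ are $\prec h^Hr^{-2-\nu}$. In particular,

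$$X_j^{(1)}-(W_{j+1}-W_j)\prec h^{1+H},\tag{5.8}$$

and the first row follows.

We proceed row by row. Since $H\ge1/4$, the rows already established give $\Delta^{(2)}\prec(hr)^{2H}$ and $\Delta^{(l)}\prec(hr)^\delta$. They also give $\nabla\Delta^{(1)}\prec h^Hr$, and $\nabla\Delta^{(l)}\prec h^{2H}r$ for $l\ge2$. Hölder's inequality and the product rule then yield

$$P_1,\nabla P_1\prec h^Hr,\qquad P_2\prec h^{2H}r,\qquad P_3\prec h^{H+1/2}r,\qquad \nabla P_2,\nabla P_3\prec h^{H+\delta}r^{1+\delta}.$$

As $\delta<\nu$, these bounds can be summed against $h^Hr^{-2-\nu}$. The sums obey the first two entries of the next row, and so do the products of the $X_j^{(l)}$. The last entry follows from (5.6) and the triangle inequality. This proves the table.

For fixed $n\ge4$ and factors of degree at most four, we further have

$$P_n\prec h^{H+1/2+\delta}r^{1+\delta}.\tag{5.9}$$

If $\Delta^{(4)}$ occurs, use the bound $h^{2H+1/2}r$. If $\Delta^{(3)}$ occurs, there is another factor, and we use $h^{3H}r(hr)^\delta$. Otherwise $P_n\prec(hr)^{4H}\le C(hr)^{H+1/2+\delta}$.

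*Step 4: the residual.* Take $U=U^{(1)}+\dots+U^{(4)}$. In (4.10), expand the first exponential to order four and the others to order three. By (5.7), the terms of degree at most four cancel, except for those with $k\notin[1,N]$. The latter have total absolute value $\prec h^H$, as in (4.5).

Up to a factor $e^{2\|U\|_\infty}$, the remaining terms are bounded by finitely many expressions of two kinds: sums $\sum_k|\omega_{jk}P_n|$ with $n\ge4$, and products of the $|X_j^{(l)}|$ of degree at least five. By (5.9) and the table, each is $\prec h^{2H+1/2+\delta}$. Summing over $j$ gives

$$e^{-3\|U\|_\infty}|\mathcal De^{-U}|_1\prec h^H+h^{\tau+\delta}.$$

Next, $X_j^{(2)}=\frac12(X_j^{(1)})^2-\sum'_k\omega_{jk}\Delta^{(1)}$. So (4.8) and (5.8) give $X_j^{(2)}-\beta_j\prec h^{1+H}$. Together with the table, this proves (5.4) and

$$U_k-W_k-B_h(x_k)\prec h^H+h^{\tau+\delta},\qquad U_{k+1}-U_k\prec h^H,\qquad \beta_k\prec h^{2H}.$$

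Fix $\sigma$ with $\tau<\sigma<\min\{H,\tau+\delta\}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely

$$\|U-W-B_h\|_\infty+\max_k|U_{k+1}-U_k|+e^{-3\|U\|_\infty}|\mathcal De^{-U}|_1=O(h^\sigma).$$

Theorem 4.4 now applies. □

The next lemma is a central limit theorem of Breuer–Major type [2]. For the lower bounds, it is essential that the limit is nondegenerate.

**Lemma 5.3** As $h\to0$, the pair $(W,h^{-\tau}B_h)$ converges in law in $C[0,1]^2$ to $(W,Z)$. Here $Z$ is a Brownian motion of positive variance, independent of $W$.

**Proof** Tightness follows from (5.4). By self-similarity, the law of the stationary sequence $\tilde\beta_j=h^{-2H}\beta_j$ does not depend on $h$. It is centered, because $X_j^{(2)}$ is centered and $\tilde\beta_j-h^{-2H}X_j^{(2)}\prec h^{1-H}$.

By (4.8) and the identity in (4.4), $\tilde\beta_0$ is a quadratic form in the $g_{jk}$ with absolutely summable coefficients. Wick's formula and (5.5) show that $s^2=\sum_j\mathbb E\tilde\beta_0\tilde\beta_j$ converges absolutely. So the covariance of $h^{-\tau}B_h$ tends to $s^2\min\{x,x'\}$.

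A fixed linear combination of values of $h^{-\tau}B_h$ has the form $N^{-1/2}\sum_{j=0}^{N-1}a_j\tilde\beta_j$ with bounded $a_j$. By (5.5), the Gram matrices of the families $(g_{j,j+l})_j$ are bounded on $\ell^2$, uniformly in $l$. Hence the symmetric operator representing this quadratic form has norm $O(N^{-1/2})$.

Diagonalize this operator, and add a fixed linear combination of values of $W$. The resulting variable is

$$\sum_n\big(\lambda_n(\xi_n^2-1)+\lambda_n'\xi_n\big),$$

where the $\xi_n$ are independent standard Gaussians, $\max|\lambda_n|\to0$, and both coefficient sequences are bounded in $\ell^2$. Its characteristic function at $1$ is $\exp(-\sum\lambda_n^2-\frac12\sum\lambda_n'^2+o(1))$. This proves that the limit is Gaussian and independent of $W$.

It remains to show that $s>0$. On the unit mesh, put $\mathfrak b(\xi,\xi')=\beta_0(e^{i\xi x},e^{i\xi'x})$, using the complex bilinear extension. The spectral representation of $W$ gives

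$${\rm Var}\sum_{j=1}^N\tilde\beta_j=c\iint|\mathfrak b(\xi,\xi')|^2\Big|\sum_{j=1}^Ne^{ij(\xi+\xi')}\Big|^2\frac{d\xi\,d\xi'}{|\xi\xi'|^{2H+1}},\qquad c>0.$$

The function $\mathfrak b$ is continuous by (5.2), and (4.8) and (5.1) give $\mathfrak b(\pi,\pi)=2i\kappa\ne0$. Restrict the integral to $|\xi-\pi|<\epsilon$ and $|\xi+\xi'-2\pi|<1/N$, with $\epsilon$ small and fixed. This region contributes at least $c'N$, so $s^2\ge c'>0$. □

**Theorem 5.4** Let $K=e^W$, and suppose that the optimal control is almost surely non-constant (see Remark 3.3). Let $h=1/N\to0$.

(i) Let $1/4<H<1/2$. Almost surely, the scheme is uniquely solvable for small $h$, and for every $\epsilon>0$,

$$\|y-y_h\|+\|p-p_h\|+\|u-u_h\|=O(h^{2H-1/2-\epsilon}).$$

For every $\epsilon>0$ there is also $C_\epsilon$ such that, for all small $h$,

$$\mathbb P\big(C_\epsilon^{-1}h^{2H-1/2}\le\|u-u_h\|\le C_\epsilon h^{2H-1/2}\big)\ge1-\epsilon.$$

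(ii) Let $H=1/4$. The scheme is uniquely solvable with probability tending to one, and $(W,u_h)$ converges in law in $C[0,1]\times L^2(\Omega)$ to $(W,u_Z)$. Here $u_Z$ is the optimal control for the state equation

$$-D[Ke^ZDIy]=e^Z(f+u),$$

with $Z$ as in Lemma 5.3. Almost surely $u_Z\ne u$. In particular, no subsequence of $u_h$ converges to $u$ in probability.

**Proof** Almost surely, $Z$ belongs to $H^1(J)$ for no interval $J$. By (3.5), $\Phi(Z)\ne0$ and $\Phi'Z\ne0$ almost surely.

(i) Here $\tau>0$. By (5.4) and the Borel–Cantelli lemma, $\|B_h\|_\infty=O(h^{\tau-\epsilon})$ almost surely. Lemmas 5.2 and 3.1 give the first claim. Together with (3.4), they also give, almost surely,

$$c\|\Phi'(h^{-\tau}B_h)\|-o(1)\le h^{-\tau}\|u-u_h\|\le C\|h^{-\tau}B_h\|_\infty+o(1).$$

The random constants $c$ and $C$ are positive, finite and independent of $h$. By Lemma 5.3 and joint continuity, the two outer norms converge in law to $\|\Phi'Z\|>0$ and $\|Z\|_\infty<\infty$. This proves the second claim.

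(ii) Here $\tau=0$, so the variables $\|B_h\|_\infty$ are tight. By Lemmas 5.2 and 3.1, the scheme is uniquely solvable with probability tending to one, and $\|u_h-u_{B_h}\|\to0$ in probability. The map $(W,B)\mapsto u_B$ is continuous, so Lemma 5.3 gives the convergence in law. Finally, $\|u_Z-u\|\ge c\|\Phi(Z)\|>0$ almost surely, by (3.4). □

## References

[1] Borthagaray J P, Nochetto R H. Besov regularity for the Dirichlet integral fractional Laplacian in Lipschitz domains. J Funct Anal, 2023, **284**: 109829; arXiv:2110.02801

[2] Breuer P, Major P. Central limit theorems for non-linear functionals of Gaussian fields. J Multivariate Anal, 1983, **13**: 425–441

[3] Burdzy K, Swanson J. A change of variable formula with Itô correction term. Ann Probab, 2010, **38**: 1817–1869

[4] Davie A M. Differential equations driven by rough paths: an approach via discrete approximation. Appl Math Res Express, 2008: abm009

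[5] Ervin V J, Heuer N, Roop J P. Regularity of the solution to 1-D fractional order diffusion equations. Math Comp, 2018, **87**: 2273–2294

[6] Ervin V J, Roop J P. Variational formulation for the stationary fractional advection dispersion equation. Numer Methods Partial Differential Equations, 2006, **22**: 558–576

[7] Hairer M, Maas J. A spatial version of the Itô–Stratonovich correction. Ann Probab, 2012, **40**: 1675–1714

[8] Hao Z P, Park M, Lin G, et al. Finite element method for two-sided fractional differential equations with variable coefficients: Galerkin approach. J Sci Comput, 2019, **79**: 700–717

[9] Janson S. Gaussian Hilbert Spaces. Cambridge: Cambridge University Press, 1997

[10] Liu Y, Tindel S. First-order Euler scheme for SDEs driven by fractional Brownian motions: the rough case. Ann Appl Probab, 2019, **29**: 758–826

[11] Neuman S P. Universal scaling of hydraulic conductivities and dispersivities in geologic media. Water Resour Res, 1990, **26**: 1749–1758

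[12] Nourdin I, Peccati G. Normal Approximations with Malliavin Calculus. Cambridge: Cambridge University Press, 2012

[13] Nourdin I, Réveillac A. Asymptotic behavior of weighted quadratic variations of fractional Brownian motion: the critical case $H=1/4$. Ann Probab, 2009, **37**: 2200–2230

[14] Unser M, Blu T. Fractional splines and wavelets. SIAM Rev, 2000, **42**: 43–67

[15] Yang D P, Wang H. Wellposedness and regularity of steady-state two-sided variable-coefficient conservative space-fractional diffusion equations. arXiv:1606.04912

[16] Zheng X C, Ervin V J, Wang H. An indirect finite element method for variable-coefficient space-fractional diffusion equations and its optimal-order error estimates. Commun Appl Math Comput, 2020, **2**: 147–162

[17] Zheng X C, Ervin V J, Wang H. Wellposedness of the two-sided variable coefficient Caputo flux fractional diffusion equation and error estimate of its spectral approximation. Appl Numer Math, 2020, **153**: 234–247

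[18] Zhou Z J, Wang F Y, Zheng X C. Analysis and discretization for an optimal control problem of a variable-coefficient Riesz-fractional diffusion equation with pointwise control constraints. Acta Math Sci, 2023, **43B**(2): 640–654
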